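\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\Psi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbL}{\mathbb{L}}
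\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbD}{\mathbb{D}}
\DeclareMathOperator{\re}{Re}

\title{Spectrum of the population density dynamics of spiking neurons with
refractoriness: a short proof by threshold integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Falorsi, Vinci and Mattia recently characterized the spectrum of the Fokker--Planck
operator of integrate-and-fire neurons with an absolute refractory period, using the theory
of non-self-adjoint boundary eigenvalue problems. We give a short and elementary proof of
their theorem. The setting is theirs: a bounded voltage interval, a continuous leak, a
constant input with positive noise, any refractory period $\tau_0\ge0$, and densities in
$L^q$ with $1\le q<\infty$. Integrating from the threshold and applying one Green identity
reduces the resolvent equation to a scalar equation for the firing rate. It follows that
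the spectrum is the zero set of an entire characteristic function, and that each eigenvalue
has a single Jordan chain, whose length is the order of the zero. With an energy identity
added, the same argument shows that all nonzero eigenvalues have negative real part and
that the operator generates a positive contraction semigroup on $L^1$.
\end{abstract}

\section{Introduction}

A large homogeneous population of integrate-and-fire neurons can be described by the
density $p_t(v)$ of their membrane potentials \cite{Knight,Brunel,Mattia}. Each potential
diffuses between a reflecting barrier $\alpha$ and a threshold $\theta$, with drift
$A(v)+\mu$ and diffusion coefficient $D$. On reaching $\theta$ the neuron fires, stays
silent for a refractory period $\tau_0$, and restarts from the reset potential $H$.
Throughout, we assume
\begin{equation}\label{eq:assumptions}
-\infty<\alpha\le H<\theta<\infty,\qquad \tau_0\ge0,\qquad
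A\in C([\alpha,\theta],\bbR),\qquad \mu\in\bbR,\qquad D>0 .
\end{equation}
Away from $H$ the density obeys the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\partial_tp_t=\cL p_t:=-\partial_v\cS p_t,\qquad \cS p:=(A+\mu)p-Dp' .
\end{equation}
The flux $\cS p_t$ at the threshold is the firing rate $\nu(t)$. The density is continuous
at $H$, and absorption, reinjection and reflection are expressed by
\begin{equation}\label{eq:BC-time}
p_t(\theta)=0,\qquad \cS p_t(H^+)-\cS p_t(H^-)=\nu(t-\tau_0),\qquad \cS p_t(\alpha)=0 .
\end{equation}

\subsection{Spectral decomposition and threshold integration}

Expansions of $p_t$ in eigenfunctions have long been used to obtain reduced models of the
firing rate \cite{Knight,Mattia}. The eigenvalues are the roots of a characteristic
equation, which can be related to the Laplace transform of the inter-spike interval density
\cite{Pietras,Vinci}. Falorsi, Vinci and Mattia \cite{FVM} gave this description an
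operator-theoretic form that includes refractoriness. Their main result
\cite[Theorem~3.3]{FVM} states that the spectrum is discrete, contains $0$, and consists of
the zeros of a function $\Delta$, each an eigenvalue of geometric multiplicity one. Its
proof also identifies the algebraic multiplicity with the order of the zero.

That proof invokes an equivalence theorem for holomorphic Fredholm operator functions
\cite[Section~1.11]{MM} to pass to a $5\times5$ characteristic matrix, and then examines
the determinant and the minors of this matrix. To show that $\Delta\not\equiv0$, it uses
root functions built from a second, adjoint matrix. Abstract reductions to characteristic
equations are also developed in \cite{Greiner,KVL,AE}. The closest direct argument we know
is due to Yan and Shi \cite{YS}, and concerns a different operator, that of a diffusion
with instantaneous jumps from both endpoints. They match algebraic multiplicities with the
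zeros of a $2\times2$ determinant, treating geometric multiplicities one and two in turn.

Our starting point comes from numerical work. In the \emph{threshold integration} method of
Richardson \cite{R07,R08}, one integrates density and flux downward from $\theta$, splits
off the part proportional to the unknown firing rate, and fixes this rate by requiring zero
flux at the lower end. Augustin et al.\ \cite{Augustin} compute eigenvalues as the roots of
that flux. Two further ingredients are borrowed. Reading a Jordan chain from the Taylor
coefficients of a solution is classical \cite{Naimark}, and the solution operator of an
initial value problem is used to prolong Jordan chains in \cite{YS}.

Here we show that these ideas and one integration by parts suffice to prove the whole
theorem. Section~\ref{sec:operator} defines the operator. Section~\ref{sec:spectrum} proves
the theorem and then recovers the results of \cite{FVM} on the location of the spectrum and
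on the semigroup. Appendix~\ref{app}, on which the proof does not depend, checks that
$\Delta$ agrees with the determinant of \cite{FVM} and justifies the ordering of the
eigenvalues adopted there.

\section{The augmented state space}\label{sec:operator}

As in \cite{FVM}, the delay in \eqref{eq:BC-time} is removed by recording the density
$r_t(\tau)=\nu(t-\tau)$ of neurons that fired a time $\tau\in(0,\tau_0)$ ago. It satisfies
$\partial_tr_t=-\partial_\tau r_t$. Fix $1\le q<\infty$. States are pairs $\bp=(p,r)$ in
the complex Banach space $\bbL^q=L^q(\alpha,\theta)\times L^q(0,\tau_0)$, and we use the
bilinear pairing
\[
\langle(f,f^r),(p,r)\rangle=\int_\alpha^\theta fp\,dv+\int_0^{\tau_0}f^rr\,d\tau .
\]

\subsection{The evolution operator}

We keep the reflecting condition apart from the other boundary conditions.

\begin{definition}\label{def:operator}
Let $\bbE$ be the space of pairs $\bp=(p,r)\in W^{1,q}(\alpha,\theta)\times
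W^{1,q}(0,\tau_0)$ such that $\cS p$ is of class $W^{1,q}$ on $(\alpha,H)$ and on
$(H,\theta)$, and
\begin{equation}\label{eq:BC}
p(\theta)=0,\qquad \cS p(\theta)=r(0),\qquad \cS p(H^+)-\cS p(H^-)=r(\tau_0).
\end{equation}
For $\bp\in\bbE$ put
\[
\hT\bp=(\cL p,-r'),\qquad N\bp=\cS p(\theta),\qquad B\bp=\cS p(\alpha),
\]
where $\cL p$ is computed on each side of $H$. Thus $N$ is the firing rate and $B$ is the
flux through the barrier. The \emph{evolution operator} $\cT$ on $\bbL^q$ is the
restriction of $\hT$ to $\bbD=\{\bp\in\bbE: B\bp=0\}$.
\end{definition}

\begin{remark}
If $A\in W^{1,q}$, the regularity required of $p$ is that it be continuous and piecewise
$W^{2,q}$, which is how the domain is written in \cite{FVM}. Since $\cL1=-A'$, this
condition on $A$ is needed for $\cL$ to map $W^{2,q}$ into $L^q$. The formulation in terms
of the flux makes sense for every continuous $A$.

For an empty compartment, \eqref{eq:BC} defines the missing boundary values. If $\tau_0=0$,
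both $r(0)$ and $r(\tau_0)$ stand for $\cS p(\theta)$. If $H=\alpha$, both $\cS p(\alpha)$
and $\cS p(H^-)$ stand for $\cS p(H^+)-r(\tau_0)$. The proofs below then apply to these
cases without change.
\end{remark}

\section{Spectrum of the evolution operator}\label{sec:spectrum}

Let $w(v)=\exp\big(D^{-1}\int_\alpha^v(A+\mu)\big)$, so that $\cS p=-Dw\,(p/w)'$. For
$s\in\bbC$ let $\psi_s$ be the solution on $[\alpha,\theta]$ of
\begin{equation}\label{eq:psi}
(Dw\psi_s')'=sw\psi_s,\qquad \psi_s(\alpha)=1,\qquad \psi_s'(\alpha)=0 .
\end{equation}
Equivalently, $\psi_s=f_1/w$, where $\cL f_1=sf_1$, $f_1(\alpha)=1$ and
$\cS f_1(\alpha)=0$. The characteristic function of \cite{FVM} is
\begin{equation}\label{eq:Delta}
\Delta(s)=\psi_s(\theta)-e^{-s\tau_0}\psi_s(H).
\end{equation}

If we prescribe the firing rate in place of the flux at the barrier, the resolvent equation
becomes an initial value problem. It is therefore solvable for every $s$.

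\begin{lemma}[Threshold integration]\label{lem:ivp}
For all $s,\nu\in\bbC$ and $\bg=(g,g^r)\in\bbL^q$ there is exactly one $\bp\in\bbE$ with
$(s-\hT)\bp=\bg$ and $N\bp=\nu$. It has the form
\begin{equation}\label{eq:split}
\bp=\nu\bphi_s+\cV_s\bg,
\end{equation}
where $\bphi_s\neq0$ and $\cV_s$ is a compact operator on $\bbL^q$.
\end{lemma}

\begin{proof}
The conditions $r'+sr=g^r$ and $r(0)=\nu$ are equivalent to
\begin{equation}\label{eq:r}
r(\tau)=e^{-s\tau}\nu+\int_0^\tau e^{s(z-\tau)}g^r(z)\,dz .
\end{equation}
The remaining conditions say that $p$ and $J=\cS p$ solve the linear system
\begin{equation}\label{eq:system}
Dp'=(A+\mu)p-J,\qquad J'=g-sp,
\end{equation}
first on $[H,\theta]$ from the value $(0,\nu)$ at $\theta$, and then on $[\alpha,H]$ from
the value $\big(p(H),\,J(H^+)-r(\tau_0)\big)$ at $H$. Each step has a unique solution,
linear in the data. This gives \eqref{eq:split}, and $\bphi_s\ne0$ because $N\bphi_s=1$. By
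Gronwall's inequality $\cV_s$ is bounded from $\bbL^q$ to
$W^{1,q}(\alpha,\theta)\times W^{1,q}(0,\tau_0)$, which embeds compactly in $\bbL^q$.
\end{proof}

The next lemma computes the flux with which this solution arrives at the barrier.

\begin{lemma}[Green identity]\label{lem:green}
Let $\bpsi_s=\big(\psi_s,\ \tau\mapsto\psi_s(H)e^{s(\tau-\tau_0)}\big)$. For all
$s\in\bbC$ and $\bp\in\bbE$,
\begin{equation}\label{eq:green}
B\bp=\Delta(s)\,N\bp-\langle\bpsi_s,(s-\hT)\bp\rangle .
\end{equation}
In particular, $B\bphi_s=\Delta(s)$.
\end{lemma}

\begin{proof}
Write $(s-\hT)\bp=(g,g^r)$ and set
\begin{equation}\label{eq:Y}
Y=\psi_s\,\cS p+(Dw\psi_s')\,(p/w).
\end{equation}
On each side of $H$, equation \eqref{eq:psi} and $\cS p=-Dw(p/w)'$ give
$Y'=\psi_s\big((\cS p)'+sp\big)=\psi_sg$. The function $Y$ equals $B\bp$ at $\alpha$, jumps
by $\psi_s(H)r(\tau_0)$ at $H$, and equals $\psi_s(\theta)N\bp$ at $\theta$. Hence
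\[
\psi_s(\theta)N\bp=B\bp+\psi_s(H)\,r(\tau_0)+\int_\alpha^\theta\psi_sg\,dv .
\]
Substituting $r(\tau_0)$ from \eqref{eq:r}, with $\nu=N\bp$, gives \eqref{eq:green}.
\end{proof}

The algebraic multiplicity of an eigenvalue $\lambda$ is, as usual, the dimension of
$\bigcup_k\ker(\cT-\lambda)^k$.

\begin{theorem}[Falorsi, Vinci and Mattia]\label{thm:main}
Assume \eqref{eq:assumptions} and let $1\le q<\infty$. The function $\Delta$ is entire,
$\cT$ is closed with compact resolvent, and its spectrum consists of eigenvalues without
accumulation point in $\bbC$. Moreover:
\begin{enumerate}
\item $\sigma(\cT)=\{\lambda\in\bbC:\Delta(\lambda)=0\}$.
\item $0$ is an algebraically simple eigenvalue.
\item Each eigenvalue $\lambda$ has geometric multiplicity one, with eigenfunction
$\bphi_\lambda$.
\item The algebraic multiplicity of an eigenvalue is its order as a zero of $\Delta$.
\end{enumerate}
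\end{theorem}

\begin{proof}
\emph{Spectrum and eigenfunctions.} By the two lemmas, the solutions $\bp\in\bbD$ of
$(s-\cT)\bp=\bg$ are the vectors $\nu\bphi_s+\cV_s\bg$ for which
\begin{equation}\label{eq:scalar}
\Delta(s)\,\nu=\langle\bpsi_s,\bg\rangle .
\end{equation}
If $\Delta(s)=0$, taking $\bg=0$ shows that $\ker(s-\cT)=\bbC\bphi_s$. If $\Delta(s)\ne0$,
then $s-\cT$ has the compact inverse
\begin{equation}\label{eq:resolvent}
(s-\cT)^{-1}\bg=\cV_s\bg+\frac{\langle\bpsi_s,\bg\rangle}{\Delta(s)}\,\bphi_s .
\end{equation}
This proves items 1 and 3.

\emph{Taylor expansion of $\Delta$.} Fix $\lambda\in\bbC$ and put
$\bu_k=(-\cV_\lambda)^k\bphi_\lambda\in\bbE$ for $k\ge0$. Then $N\bu_{k+1}=0$, and the two
lemmas give
\begin{equation}\label{eq:chain}
(\hT-\lambda)\bu_0=0,\qquad(\hT-\lambda)\bu_{k+1}=\bu_k,\qquad
B\bu_{k+1}=\langle\bpsi_\lambda,\bu_k\rangle .
\end{equation}
Since $(\lambda-\hT)\bphi_s=(\lambda-s)\bphi_s$ and $N\bphi_s=1$, Lemma~\ref{lem:ivp} gives
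$\bphi_s=\bphi_\lambda-(s-\lambda)\cV_\lambda\bphi_s$. By the Neumann series,
$\bphi_s=\sum_k(s-\lambda)^k\bu_k$ in $\bbL^q$ for $s$ near $\lambda$. Applying
\eqref{eq:green} at $\lambda$ to $\bphi_s$, we obtain
\begin{equation}\label{eq:taylor}
\Delta(s)=\Delta(\lambda)+(s-\lambda)\langle\bpsi_\lambda,\bphi_s\rangle
=\sum_{k\ge0}(s-\lambda)^k\,B\bu_k .
\end{equation}
As $\lambda$ was arbitrary, $\Delta$ is entire.

\emph{The eigenvalue $0$.} We have $\psi_0=1$, so $\Delta(0)=0$ and $\bpsi_0=(1,1)$. The
flux of $\bphi_0$ is $1$ above $H$ and $0$ below it, whence
\[
\bphi_0=\Big(v\mapsto\frac{w(v)}{D}\int_{\max(v,H)}^\theta\frac{dx}{w(x)},\ \ 1\Big),
\qquad \Delta'(0)=\langle\bpsi_0,\bphi_0\rangle>0 .
\]
Thus $\Delta\not\equiv0$, and its zeros have finite order and do not accumulate. In
particular \eqref{eq:resolvent} holds for some $s$, so $\cT$ is closed. Item 2 now follows
from item 4.

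\emph{Algebraic multiplicity.} Let $\lambda$ be a zero of order $m$. By \eqref{eq:taylor},
$B\bu_k=0$ for $k<m$ and $B\bu_m\neq0$. So $\bu_0,\dots,\bu_{m-1}$ lie in $\bbD$, and by
\eqref{eq:chain} they form a Jordan chain of $\cT$. Their span $G$ has dimension $m$
because $\bu_0\ne0$. Suppose that $\bp\in\bbD$ and
$(\cT-\lambda)\bp=\sum_{k<m}c_k\bu_k\in G$. By Lemma~\ref{lem:ivp},
\[
\bp=(N\bp)\,\bu_0+\sum_{k<m}c_k\bu_{k+1}.
\]
Applying $B$ gives $c_{m-1}B\bu_m=0$, so $c_{m-1}=0$ and $\bp\in G$. By induction,
$\ker(\cT-\lambda)^k\subset G$ for every $k$. This proves item 4.
\end{proof}

\subsection{Root functions and defective eigenvalues}

The proof also describes the resolvent near an eigenvalue. Lemma~\ref{lem:ivp} gives
$\cV_s=\cV_\lambda-(s-\lambda)\cV_\lambda\cV_s$, so $s\mapsto\cV_s$ is entire, again by the
Neumann series. All singularities of the resolvent are therefore carried by the rank-one
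term in \eqref{eq:resolvent}. This is a global counterpart of \cite[Lemma~3.4]{FVM}.

At an eigenvalue $\lambda$, identity \eqref{eq:green} shows that $\bpsi_\lambda$
annihilates the range of $\lambda-\cT$, so it is a left eigenfunction. By \eqref{eq:taylor},
$\langle\bpsi_\lambda,\bphi_\lambda\rangle=\Delta'(\lambda)$. We recover the criterion of
\cite[Section~3.3]{FVM}: $\lambda$ is defective exactly when this pairing vanishes.

\subsection{Semigroup}

In \cite[Section~3.4]{FVM} the next two results are derived from a dissipativity inequality
for complex densities. They can also be read from $\psi_s$. Multiplying \eqref{eq:psi} by
$\overline{\psi_s}$ and integrating from $\alpha$ gives the energy identity
\begin{equation}\label{eq:energy}
Dw\,\psi_s'\overline{\psi_s}=K+sQ,\qquad
K(v)=\int_\alpha^vDw|\psi_s'|^2,\quad Q(v)=\int_\alpha^vw|\psi_s|^2 .
\end{equation}

\begin{proposition}\label{prop:left}
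Every nonzero eigenvalue of $\cT$ has negative real part.
\end{proposition}

\begin{proof}
Let $\re s\ge0$ and $s\ne0$. As $(Dw\psi_s')'(\alpha)=s\neq0$, we have $K>0$ on
$(\alpha,\theta]$. The real part of \eqref{eq:energy} then shows that $|\psi_s|$ is
strictly increasing. Hence $|e^{-s\tau_0}\psi_s(H)|<|\psi_s(\theta)|$ and
$\Delta(s)\ne0$.
\end{proof}

\begin{proposition}\label{prop:semigroup}
For $q=1$, the operator $\cT$ generates a positive, strongly continuous contraction
semigroup on $\bbL^1$, with the norm $\|(p,r)\|=\|p\|_{L^1}+\|r\|_{L^1}$.
\end{proposition}

\begin{proof}
Let $s>0$. Then $\psi_s$ is real, and by the previous proof it increases strictly from $1$.
So $\bpsi_s>0$ and $\Delta(s)>0$. Put $R(s)=(s-\cT)^{-1}$, and let $\bp=R(s)\bg$ with
$\bg\ge0$. Then $N\bp\ge0$ by \eqref{eq:scalar}, and $r\ge0$ by \eqref{eq:r}. The function
$Y$ in \eqref{eq:Y} vanishes at $\alpha$, and its derivative and its jump are nonnegative.
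Therefore
\[
-Dw\psi_s^2\Big(\frac{p}{w\psi_s}\Big)'=Y\ge0 ,
\]
and $p(\theta)=0$ gives $p\ge0$. Thus $R(s)$ is positive. Identity \eqref{eq:green} at $0$
reads $\langle(1,1),\cT\bp\rangle=0$, so $s\|\bp\|=\|\bg\|$. For arbitrary $\bg$,
positivity gives $|R(s)\bg|\le R(s)|\bg|$, and hence $\|sR(s)\|\le1$.

The domain $\bbD$ is dense, because it contains $(wh,r)$ whenever
$h\in C_c^\infty(\alpha,\theta)$ and $r\in C_c^\infty(0,\tau_0)$. By the Hille--Yosida
theorem, a closed, densely defined operator with $\|sR(s)\|\le1$ for all $s>0$ generates a
strongly continuous contraction semigroup, given for $t>0$ by the strong limit of
$\big(\tfrac ntR(\tfrac nt)\big)^n$ \cite[Theorem~II.3.5 and Corollary~III.5.5]{EN}. This
limit is positive.
\end{proof}

\section{Discussion}

The simplification rests on the fact that probability leaves the voltage interval at a
single point. The firing rate fixes both Cauchy data at $\theta$, the refractory density
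and the jump at $H$. Only one condition is left to impose, and an eigenspace can only be a
line. The Green identity evaluates this last condition, and its Taylor coefficients decide
where the Jordan chain ends.

As a result, Theorem~\ref{thm:main} needs no characteristic matrix, no adjoint boundary
value problem and no theory of Fredholm operator functions. Its proof uses the solvability
of linear initial value problems, the Neumann series and the isolation of zeros of entire
functions. The compact Sobolev embedding enters only to show that the resolvent is compact.
We have not addressed the linear response theory of \cite[Section~4]{FVM}, nor the
completeness of the root functions, which is left open there.

\appendix
\section{Further details on the characteristic function}\label{app}

\subsection{The determinant form}

In \cite{FVM}, the function \eqref{eq:Delta} is also written as
$\det M(s)/(w(H)w(\theta))$. To check this, let $(f_1,S_1)$ and $(f_2,S_2)$ solve
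\eqref{eq:system} on $[\alpha,\theta]$ with $g=0$ and with values $(1,0)$ and $(0,1)$ at
$\alpha$. Liouville's formula gives $f_1S_2-f_2S_1=w$. The matrix in question is
\[
M(s)=\begin{bmatrix}
0&1&0&0&0\\
0&0&f_1(\theta)&f_2(\theta)&0\\
-f_1(H)&-f_2(H)&f_1(H)&f_2(H)&0\\
-S_1(H)&-S_2(H)&S_1(H)&S_2(H)&-e^{-s\tau_0}\\
0&0&S_1(\theta)&S_2(\theta)&-1
\end{bmatrix}.
\]
Add the first column to the third and the second to the fourth. The minors of the entries
$(4,5)$ and $(5,5)$ are then block triangular up to a permutation of rows, and equal
$-w(\theta)f_1(H)$ and $-w(H)f_1(\theta)$. Hence
\[
\det M(s)=w(H)f_1(\theta)-e^{-s\tau_0}w(\theta)f_1(H)=w(H)w(\theta)\Delta(s).
\]

\subsection{Ordering the eigenvalues}

As a matter of notation, \cite[Theorem~3.3]{FVM} lists the eigenvalues as an infinite
sequence in decreasing lexicographic order. The following shows that such a list exists.

\begin{proposition}
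Under \eqref{eq:assumptions}, $\Delta$ has infinitely many zeros, and only finitely many in
each half-plane $\re s\ge-a$, $a>0$.
\end{proposition}

\begin{proof}
Below, $c$ and $C$ denote positive constants independent of $s$. Iterating \eqref{eq:psi}
gives $\psi_s=\sum_ks^kh_k$, where
\[
h_0=1,\qquad h_{k+1}(v)=\int_\alpha^v\frac1{Dw(x)}\int_\alpha^xw(y)h_k(y)\,dy\,dx .
\]
By induction $0\le h_k(v)\le C^k(v-\alpha)^{2k}/(2k)!$, and $h_k$ is strictly increasing
for $k\ge1$. So $|\psi_s|\le e^{C\sqrt{|s|}}$, the function $\Delta$ has order at most one,
and
\[
\sum_{k\ge1}\big(h_k(\theta)-h_k(H)\big)s^k\le\Delta(s)\le e^{C\sqrt s}\qquad(s>0).
\]
By Hadamard's factorization theorem, an entire function of order at most one with finitely
many zeros is a polynomial times $e^{bs}$. For $\Delta$, the upper bound would force
$\re b\le0$. This contradicts the lower bound, which grows faster than every polynomial.

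Now let $\re s\ge-a$ and $|s|\ge\max(1,2a)$, and put $F=K+|s|Q$. Since $\re s\ge-|s|/2$, we
have $F\le2|K+sQ|$. By \eqref{eq:energy} and the inequality of arithmetic and geometric
means,
\begin{equation}\label{eq:F}
F\le2Dw|\psi_s\psi_s'|\le\sqrt{D/|s|}\;F' .
\end{equation}
Fix $v_0\in(H,\theta)$. The embedding $W^{1,2}(\alpha,v_0)\subset C[\alpha,v_0]$, followed
by integration of \eqref{eq:F} over $(v_0,\theta)$, gives
\[
|\psi_s(H)|^2\le CF(v_0)\le Ce^{-c\sqrt{|s|}}F(\theta).
\]
By the Cauchy--Schwarz inequality,
$|Dw(\theta)\psi_s'(\theta)|^2=\big|s\int_\alpha^\theta w\psi_s\big|^2\le C|s|F(\theta)$.
The first inequality in \eqref{eq:F} then yields $0<F(\theta)\le C|s||\psi_s(\theta)|^2$.
Consequently
\[
\left|\frac{e^{-s\tau_0}\psi_s(H)}{\psi_s(\theta)}\right|^2
\le Ce^{2a\tau_0}|s|\,e^{-c\sqrt{|s|}}<1
\]
for large $|s|$. The zeros in the half-plane thus form a bounded set, which is finite by
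Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE} M.~Adler and K.-J. Engel. Spectral theory for structured perturbations of
linear operators. \emph{J. Spectr. Theory}, 8:1393--1442, 2018.

\bibitem{Augustin} M.~Augustin, J.~Ladenbauer, F.~Baumann, and K.~Obermayer.
Low-dimensional spike rate models derived from networks of adaptive integrate-and-fire
neurons: comparison and implementation. \emph{PLoS Comput. Biol.}, 13(6):e1005545, 2017.

\bibitem{Brunel} N.~Brunel and V.~Hakim. Fast global oscillations in networks of
integrate-and-fire neurons with low firing rates. \emph{Neural Comput.}, 11(7):1621--1671,
1999.

\bibitem{EN} K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution
Equations}. Springer, 2000.

\bibitem{FVM} L.~Falorsi, G.~V. Vinci, and M.~Mattia. Spectral theory for population
density dynamics of spiking neurons with refractoriness. arXiv:2607.20699, 2026.

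\bibitem{Greiner} G.~Greiner. Perturbing the boundary conditions of a generator.
\emph{Houston J. Math.}, 13:213--229, 1987.

\bibitem{KVL} M.~A. Kaashoek and S.~M. Verduyn Lunel. Characteristic matrices and spectral
properties of evolutionary systems. \emph{Trans. Amer. Math. Soc.}, 334:479--517, 1992.

\bibitem{Knight} B.~W. Knight, D.~Manin, and L.~Sirovich. Dynamical models of interacting
neuron populations in visual cortex. In \emph{Symposium on Robotics and Cybernetics:
Computational Engineering in Systems Applications}, Lille, 1996.

\bibitem{Mattia} M.~Mattia and P.~Del Giudice. Population dynamics of interacting spiking
neurons. \emph{Phys. Rev. E}, 66:051917, 2002.

\bibitem{MM} R.~Mennicken and M.~M\"oller. \emph{Non-Self-Adjoint Boundary Eigenvalue
Problems}. North-Holland, 2003.

\bibitem{Naimark} M.~A. Naimark. \emph{Linear Differential Operators, Part I}. Ungar, 1967.

\bibitem{Pietras} B.~Pietras, N.~Gallice, and T.~Schwalger. Low-dimensional firing-rate
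dynamics for populations of renewal-type spiking neurons. \emph{Phys. Rev. E}, 102:022407,
2020.

\bibitem{R07} M.~J.~E. Richardson. Firing-rate response of linear and nonlinear
integrate-and-fire neurons to modulated current-based and conductance-based synaptic drive.
\emph{Phys. Rev. E}, 76:021919, 2007.

\bibitem{R08} M.~J.~E. Richardson. Spike-train spectra and network response functions for
non-linear integrate-and-fire neurons. \emph{Biol. Cybern.}, 99:381--392, 2008.

\bibitem{Vinci} G.~V. Vinci and M.~Mattia. Rosetta stone for the population dynamics of
spiking neuron networks. \emph{Phys. Rev. E}, 110:034303, 2024.

\bibitem{YS} J.~Yan and G.~Shi. Multiplicities of eigenvalues of the diffusion operator
with random jumps from the boundary. arXiv:1802.00091, 2018.

\end{thebibliography}
\end{document}
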